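# A Short Proof of the Decomposition Theorem for Inductive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** De Raedt, Jaeger, Lee and Mannila showed that a Boolean query over monotonic predicates splits into a minimal number of mutually exclusive version space queries, and that this number is the length of a longest alternating chain. We give a short proof of their theorem. First, we rank each pattern by the longest alternating chain that lies anywhere above it. A single concatenation then shows that the solutions of equal rank form a version space, with no induction, case distinction or parity argument. Secondly, we show that minimal and mutually exclusive sub-queries can also be obtained without chains, from a one-line counting identity.

## 1 Introduction

In constraint-based mining, a user states a condition $Q$ and asks for the set $Th(Q,\mathcal D,\mathcal L)$ of all patterns in a language $\mathcal L$ that meet it on the data $\mathcal D$. If $Q$ is the conjunction of a monotonic and an anti-monotonic condition, the answer is a version space [12]. In a finite language it is described by its borders [9], which can be computed level by level [7]. A general Boolean query may need several version spaces, and one would like to use as few as possible.

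This problem was solved by De Raedt, Jaeger, Lee and Mannila [6]. The core of their result is that the least number of version spaces equals the length of a longest chain alternating between solutions and non-solutions (their Theorem 1.3.6). From it they derive a canonical decomposition of $Q$ into mutually exclusive sub-queries (Theorems 1.4.4, 1.4.6 and 1.4.10) and a normal form (Theorem 1.5.2). We prove all of these statements from the definitions.

The proof in [6] removes one version space at a time and proceeds by induction. The simplest alternative we know comes from the theory of difference hierarchies [5, Proposition 7.2]. It labels each element by the longest alternating sequence that *ends at* it, proves the label monotone by a case distinction, and recovers the set from the parity of the label. We keep the idea of labelling by longest chains, familiar from Mirsky's theorem [11], but we do not require the chain to contain the element. Monotonicity then holds by definition, and the labels number the components directly.

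Section 2 fixes the notation, and Section 3 proves the core theorem. Section 4 passes from sets to queries and presents the counting identity. Normal forms are treated in Section 5, and Section 6 compares the argument with earlier ones.

## 2 Queries and Their Profiles

A *pattern language* $\mathcal L$ carries a generality relation, where $\phi\preceq\psi$ means that $\psi$ is at least as general as $\phi$. We use only that $\preceq$ is reflexive and transitive, and $\mathcal L$ may be infinite. A predicate is *monotonic* if its truth at $\phi$ implies its truth at every $\psi\succeq\phi$. Anti-monotonic predicates are the negations of monotonic ones. A *query* is a Boolean formula over a set $\mathcal M=\{\mathsf m_1,\dots,\mathsf m_n\}$ of monotonic predicates, which may refer to data $\mathcal D$.

The *profile* of a pattern is the set of predicates in $\mathcal M$ that it satisfies. A pattern satisfies a query exactly when its profile, read as a truth assignment, does. Every set $W\subseteq 2^{\mathcal M}$ is itself a pattern language, ordered by inclusion, in which $\mathsf m$ holds at $\mu$ iff $\mathsf m\in\mu$. We write $Th(Q,W)$ for the solutions of $Q$ in $W$.

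Two choices of $W$ occur in [6]. One is $2^{\mathcal M}$, which serves all languages at once. The other is the set of *$\mathcal L$-admissible* profiles, those taken by some pattern of $\mathcal L$ on some data. We treat both by leaving $W$ arbitrary.

A formula is *positive* if it can be written with $\wedge$, $\vee$, constants and the $\mathsf m_i$. It is *negative* if it can be so written with the $\neg\mathsf m_i$ instead. A *basic query* is a conjunction $M\wedge A$ with $M$ positive and $A$ negative. Our problem is the following.

**Given** a query $Q$ and a set $W\subseteq 2^{\mathcal M}$,

**Find** a shortest list of basic queries whose disjunction agrees with $Q$ on $W$.

Any such list, shortest or not, is called a *plan* for $Q$ on $W$. A plan is *disjoint* if no member of $W$ satisfies two of its queries.

## 3 The Dimension of a Generalized Version Space

**Definition 3.1** A set $C\subseteq\mathcal L$ is a *version space* if $\phi\preceq\psi\preceq\phi'$ and $\phi,\phi'\in C$ imply $\psi\in C$. The *dimension* $\dim(I)$ of a set $I\subseteq\mathcal L$ is the least number of version spaces with union $I$, or $\infty$ if no finite number suffices. Sets of finite dimension are *generalized version spaces*.

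**Definition 3.2** An *alternating chain of length $h\ge1$* for $I$ is a sequence $\phi_1\preceq\dots\preceq\phi_{2h-1}$ whose odd-numbered members are in $I$ and whose even-numbered members are not. It lies *above* $\phi$ if $\phi\preceq\phi_1$. The *rank* $r(\phi)$ of a pattern $\phi\in\mathcal L$ is the supremum of the lengths of the alternating chains above $\phi$. An empty supremum is $0$.

**Theorem 3.3** Let $I\subseteq\mathcal L$, and let $k$ be the supremum of the lengths of its alternating chains. Then $\dim(I)=k$. If $k$ is finite, the sets

$$I_h=\{\phi\in I\mid r(\phi)=h\}\qquad(h=1,\dots,k)$$

partition $I$ into version spaces.

*Proof:* Any two odd-numbered members of an alternating chain have a non-member of $I$ between them, so no version space inside $I$ contains both. Hence $\dim(I)\ge k$.

Let $k$ be finite. A member of $I$ is by itself a chain of length $1$, so the $I_h$ partition $I$. Suppose that $\phi\preceq\psi\preceq\phi'$ with $\phi,\phi'\in I_h$. A chain above a pattern is above all smaller patterns, so $h=r(\phi)\ge r(\psi)\ge r(\phi')=h$. If $\psi$ were outside $I$, then putting $\phi,\psi$ in front of a chain of length $h$ above $\psi$ would give $r(\phi)>h$. Thus $\psi\in I_h$. So each $I_h$ is a version space, and $\dim(I)\le k$. □

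This completes the proof of the core theorem. The next statement is not used later. It confirms that the $I_h$ are exactly the canonical components of [6]. These are defined there as the differences $R_{h-1}\setminus R_h$, where $R_0=I$, $R_{h+1}=R_h^-$, and

$$R^-=\{\phi\in R\mid \phi\preceq\psi\preceq\phi'\text{ for some }\psi\notin R,\ \phi'\in R\}.$$

**Proposition 3.4** If $k$ is finite, then $R_{h-1}\setminus R_h=I_h$ for $h=1,\dots,k$.

*Proof:* Put $J_h=\{\phi\in I\mid r(\phi)>h\}$. Since $J_0=I$, it suffices to show that $J_h^-=J_{h+1}$. If $\psi,\phi'$ witness $\phi\in J_h^-$, then $r(\psi)\ge r(\phi')>h$. As $\psi\notin J_h$, this forces $\psi\notin I$, and the concatenation above gives $r(\phi)>h+1$. Conversely, if $\phi\in J_{h+1}$, then the second and third members of a longest chain above $\phi$ witness $\phi\in J_h^-$. □

**Example 3.5** Let $\mathsf m_i$ say that a pattern is frequent in the data set $D_i$, for $i=1,2,3$. Let $Q$ ask for the patterns that are frequent in exactly one data set or in all three, and put $I=Th(Q,2^{\mathcal M})$. The profiles with at least two elements have rank $1$, and the others have rank $2$. So $\dim(I)=2$, with $I_1=\{\mathcal M\}$ and $I_2=\{\{\mathsf m_1\},\{\mathsf m_2\},\{\mathsf m_3\}\}$. Note that solutions and non-solutions can have the same rank. □

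## 4 Decomposing a Query

In every language and on all data, the solutions of a basic query $M\wedge A$ form a version space. Indeed, a pattern between two solutions inherits $M$ from the lower one and $A$ from the upper one. We give two independent ways of obtaining a disjoint plan of minimal size.

### 4.1 Disjoint Query Plans

The first way removes the overlaps from a given plan without lengthening it. We sort the solutions by the number of anti-monotonic parts that they satisfy.

**Theorem 4.1** If $Q$ has a plan of size $k$ on $W$, then it has a disjoint plan of size $k$ on $W$.

*Proof:* Let the plan consist of the queries $M_i\wedge A_i$. Let $c$ be the number of true formulas among $A_1,\dots,A_k$, and let $c_i$ be the same count with $A_i$ left out. For $h=1,\dots,k$ put

$$Q_h=\Big(\bigvee_{i=1}^k \big(M_i\wedge[c_i<h]\big)\Big)\wedge[c\ge h].$$

The condition $[c\ge h]$ is a disjunction of conjunctions of the $A_j$, and so is negative. Each $[c_i<h]$ is the negation of such a condition, and so is positive. Hence $Q_h$ is basic. Now

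$$c_i<h\le c\quad\Longleftrightarrow\quad A_i\text{ is true and }c=h.$$

So $Q_h$ agrees with $Q\wedge[c=h]$ on $W$. Finally, every solution of $Q$ in $W$ has $1\le c\le k$. □

Every query has a plan, namely its disjunctive normal form. Applying the theorem to a shortest plan gives sub-queries that are both minimal in number and mutually exclusive. To evaluate them at a pattern, one evaluates the $M_i$ and $A_i$ once and counts.

### 4.2 The Canonical Sub-queries

The second way turns the sets $I_h$ into formulas, using the translation of [6]. For $C\subseteq W$, let $S(C)$ and $G(C)$ be its sets of minimal and maximal elements, and define the basic query

$$Q_C=\Big(\bigvee_{\mu\in S(C)}\ \bigwedge_{\mathsf m\in\mu}\mathsf m\Big)\wedge\Big(\bigvee_{\mu\in G(C)}\ \bigwedge_{\mathsf m\notin\mu}\neg\mathsf m\Big).$$

**Theorem 4.2** Let $I=Th(Q,W)$, and let $k$ be the greatest length of an alternating chain for $I$ in $W$, or $0$ if $I$ is empty.

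(i) If $I$ is the union of version spaces $C_1,\dots,C_l$ of $W$, then $Q_{C_1},\dots,Q_{C_l}$ is a plan for $Q$ on $W$. It is disjoint if the $C_h$ are.

(ii) The queries $Q_{I_1},\dots,Q_{I_k}$ form a disjoint plan of size $k=\dim(I)$, and no plan on $W$ is shorter.

(iii) Suppose that $W$ contains the profiles of all patterns of $\mathcal L$ on $\mathcal D$. Then every plan $Q_1,\dots,Q_l$ for $Q$ on $W$ gives a union of version spaces

$$Th(Q,\mathcal D,\mathcal L)=\bigcup_{h=1}^l Th(Q_h,\mathcal D,\mathcal L),$$

which is disjoint if the plan is. In particular, $\dim Th(Q,\mathcal D,\mathcal L)\le\dim Th(Q,W)$.

*Proof:* (i) A profile $\nu$ satisfies $Q_C$ iff it contains a member of $S(C)$ and is contained in a member of $G(C)$. As $C$ is finite, this says that $\nu$ lies between two members of $C$. If $C$ is a version space of $W$ and $\nu\in W$, it says that $\nu\in C$.

(ii) The first claim follows from (i) and Theorem 3.3. Any plan of size $l$ writes $I$ as a union of $l$ version spaces, so $l\ge\dim(I)$.

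(iii) Each pattern satisfies the same queries as its profile, and that profile lies in $W$. The bound follows by taking the plan in (ii). □

For $W=2^{\mathcal M}$ this gives Theorems 1.4.4 and 1.4.6 of [6]. For the set of $\mathcal L$-admissible profiles it gives Theorem 1.4.10.

**Example 4.3** (continued from Example 3.5) The canonical sub-queries are

$$Q_{I_1}=\mathsf m_1\wedge\mathsf m_2\wedge\mathsf m_3,\qquad Q_{I_2}=(\mathsf m_1\vee\mathsf m_2\vee\mathsf m_3)\wedge\bigvee_{i<j}(\neg\mathsf m_i\wedge\neg\mathsf m_j).$$

Two calls to a version space solver suffice, whereas a disjunctive normal form needs four. □

## 5 Normal Forms and Dimension

Following [6], let $\Theta_k$ be the class of formulas equivalent to a disjunction of $k$ formulas of the shape $(\bigvee_i M_i)\wedge(\bigvee_j A_j)$. Here each $M_i$ is a conjunction of variables and each $A_j$ a conjunction of negated variables, with empty conjunctions and disjunctions allowed. By distributivity, $Q\in\Theta_k$ iff $Q$ has a plan of size $k$ on $2^{\mathcal M}$.

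**Theorem 5.1** A query $Q$ belongs to $\Theta_k$ iff $\dim Th(Q,\mathcal D,\mathcal L)\le k$ for all data $\mathcal D$ and all languages $\mathcal L$ on which its predicates are monotonic.

*Proof:* A plan of size $k$ on $2^{\mathcal M}$ gives the bound by Theorem 4.2(iii). Conversely, take $\mathcal L=2^{\mathcal M}$ and apply Theorem 4.2(i), padding the plan with the query *false* if necessary. □

## 6 Conclusions

The decomposition theorem of [6] follows from one observation: a non-solution above a solution has smaller rank. The lower bound in Theorem 3.3, the use of profiles and the formulas $Q_C$ are taken from [6]. We have replaced the upper bound, whose induction in [6] relies on unproved assertions that the removed layer is convex and that the longest chain of the remainder is shorter by exactly one. We also no longer transport chains between languages.

Related decompositions have a long history in the study of Hausdorff's difference hierarchy [8]. The closest argument to ours is that of Carton, Perrin and Pin [5, Proposition 7.2]. To prove their label monotone, they either extend a chain or replace its last element, according to membership. They then identify the set with the odd levels and write it as an alternating difference of nested upper sets. That proof is already short. Ours keeps one extension step and drops the replacement step, the case distinction, the parity and the differences. Borlido et al. [4] use the same label together with iterated closures.

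In circuit complexity, Markov [10] counted the decreases of a Boolean function along a chain, and our rank is a close relative of that count. Morizumi [13] and Blais et al. [3] count decreases and changes of value, respectively, along chains starting at a point. Both obtain their decompositions by induction. The device of leaving one formula out of a count, used in Theorem 4.1, is Berkowitz's way of eliminating negations from slice functions [2]; see also [1, Lemma 3.2]. We apply it to the anti-monotonic parts of a plan instead of the variables, which preserves the number of sub-queries. A similar count converts symmetric differences into nested ones [5, Proposition 3.2].

Finally, Theorem 3.3 contains Mirsky's theorem [11], that a poset $P$ whose longest chain has $k$ elements is a union of $k$ antichains. To see this, order $P\times\{0,1\}$ lexicographically and take $I=P\times\{0\}$. The version spaces inside $I$ correspond to the antichains of $P$, and the longest alternating chain has length $k$. Every proof of the dimension theorem must therefore establish Mirsky's theorem, and the one above is about as long as the usual proof of that special case.
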